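# The cost of an unknown inner product in an equilibrium split problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-adaptive methods for finding an equilibrium $x$ with $Ax\in Fix(S)$, where $S$ is Lipschitzian and quasi-pseudo-contractive, do not need $\|A\|$. They do need the inner product in which $S$ is quasi-pseudo-contractive. We count the evaluations of $S$ required for residual $\varepsilon$ when that inner product is known only up to a relative error $\theta\in(0,\frac12]$. Normalize the Lipschitz constant of $I-S$, the initial distance to a solution and $\|A\|$ to be at most one. For the fixed point problem alone in $\mathbb R^d$, $d\geqslant4$, the deterministic complexity is $\Theta(d^2\log\frac1\varepsilon)$ once $\varepsilon\leqslant10^{-12}\theta^4d^{-14}$, against $O(d\log\frac1\varepsilon)$ for a known inner product. For the split problem there is a threshold of order $\theta$. If $\varepsilon\geqslant24\theta$, a self-adaptive algorithm needs $O(\varepsilon^{-2})$ iterations in any dimension. If $\varepsilon<\theta/400$ and $x$ ranges over a $d$-dimensional space, even randomized algorithms need $\frac14(\theta/400\varepsilon)^{(d-1)/2}$ evaluations in the worst case, and in infinite dimension no finite number suffices.

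*Mathematics subject classification (2020):* 47H09, 47J25, 65Y20, 90C60.

*Keywords and phrases:* Equilibrium split problem, quasi-pseudo-contractive operator, self-adaptive algorithm, unknown inner product, oracle complexity.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, $C\subset H_1$ a nonempty closed convex set, and $A:H_1\to H_2$ a bounded linear operator. Given bifunctions $\Theta,\psi$ and an operator $F$, write $EP(F)$ for the set of $x\in C$ with

$$\Theta(x,y)+\langle Fx,y-x\rangle+\psi(x,y)-\psi(x,x)\geqslant0,\quad\forall y\in C. \tag{1.1}$$

This is a mixed form of the equilibrium problem of Blum and Oettli [3]. Sun, Lu, Jin and Park [16] combined it with the split problems of Censor, Elfving and Segal [4, 5] and studied

$$\text{find } x\in EP(F)\ \text{ such that }\ Ax\in Fix(S), \tag{1.2}$$

where $S:H_2\to H_2$ is Lipschitzian and quasi-pseudo-contractive. Their method moves along $x_n-u_n+A^*v_n$, where $x_n-u_n$ and $v_n$ are residuals of the two constraints. As in [11, 17], the step size is computed from the residuals, so $\|A\|$ need not be known.

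These methods still need the inner product of $H_2$. Problem (1.2) does not depend on it, but the hypothesis on $S$ and the adjoint $A^*$ both do. One may know that a suitable inner product exists without knowing which it is. This happens when $\dot y=Sy-y$ has some quadratic Lyapunov function, or when $S$ becomes a contraction after some linear change of variables. Using the wrong inner product amounts to using an unmatched adjoint, a known cause of nonconvergence in image reconstruction [7].

For fixed points in a known geometry, polynomial algorithms are available. Sikorski, Tsay and Woźniakowski [14] treated Euclidean contractions by the ellipsoid method, and contractions in $\ell_p$ norms were treated recently in [6, 18]. Anagnostides, Farina, Sandholm and Zhang [1] gave a polynomial algorithm under the Minty condition, which covers quasi-pseudo-contractive operators; see [15] for inclusions. They also handle harmonic games by making the players' weights part of the search variable.

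We ask whether an algorithm can adapt to the inner product itself, and at what cost. Suppose that $S$ is quasi-pseudo-contractive for $\langle P\cdot,\cdot\rangle$, where $P$ is unknown. Let $L\geqslant1$ be a Lipschitz constant of $I-S$, let $R$ bound the initial distance to a solution, and let $0<\theta\leqslant\frac12$.

1. **Fixed points.** In $\mathbb R^d$, an algorithm that is told only $d$ and $\varepsilon$ reaches residual $\varepsilon$ in $O(d^2\log M_*)$ evaluations. Here $M_*$ is the largest of $2,L,R,1/\varepsilon$ and the condition number of $P$ (Theorem 3.3). For $L=R=1$, $d\geqslant4$ and $\varepsilon\leqslant10^{-12}\theta^4d^{-14}$, every deterministic algorithm needs $\Omega(d^2\log\frac1\varepsilon)$ evaluations, even if it is promised that $\|P-I\|\leqslant\theta$ (Theorem 3.6). For known $P$, $O(d\log M_*)$ suffice.

2. **The split problem.** Let $\|P-I\|\leqslant\theta$ and $\|A\|\leqslant1$. For $\varepsilon\geqslant24\theta LR$, a self-adaptive algorithm solves (1.2) to accuracy $\varepsilon$ in $O(L^2R^2/\varepsilon^2)$ iterations (Theorem 3.8). For $\varepsilon<\theta LR/400$, the worst-case cost is exponential in $\dim H_1$, also for randomized algorithms, and it is infinite if $\dim H_1=\infty$ (Theorem 3.9). This already happens when $EP(F)=H_1$ and $A$ is the inclusion of a hyperplane.

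Thus an unknown inner product makes the fixed point problem harder by a factor of order $d$, while it makes the split problem intractable below an accuracy that we locate up to a constant factor.

The main contributions are the two lower bounds and the threshold. The upper bound in item 1 adapts two devices of [1], namely cutting after a forward step and searching over the weights, to a full unknown matrix. The proof of Theorem 3.6 uses the resisting oracles of Nemirovsky and Yudin [13]. It also borrows from the memory lower bounds of Marsden, Sharan, Sidford and Valiant [12] the idea of forcing robustly independent queries behind a hidden matrix. Theorem 3.9 is related in spirit to the hardness of linear programming with hidden constraints [2].

## 2. Preliminaries

The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $A^*$ always refer to the given inner products, which algorithms may use. A *metric* on a Hilbert space $H$ is a bounded, self-adjoint, positive and invertible operator $P$. We put

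$$\langle u,v\rangle_P=\langle Pu,v\rangle,\qquad \|u\|_P^2=\langle u,u\rangle_P,\qquad \kappa(P)=\|P\|\,\|P^{-1}\|.$$

Throughout, $G=I-S$.

**Definition 2.1.** An operator $S:H\to H$ with $Fix(S)\neq\emptyset$ is *$P$-quasi-pseudo-contractive* if $\|Sy-z\|_P^2\leqslant\|y-z\|_P^2+\|Gy\|_P^2$, or equivalently

$$\langle Gy,y-z\rangle_P\geqslant0, \tag{2.1}$$

for all $y\in H$ and $z\in Fix(S)$. It is *$P$-directed* if $\langle Gy,y-z\rangle_P\geqslant\|Gy\|_P^2$ for all such $y,z$.

**Remark 2.2.** A $P$-directed operator is quasi-nonexpansive, demicontractive and quasi-pseudo-contractive for $\|\cdot\|_P$. The set

$$\Delta_P(w)=\{g:\langle g,w\rangle_P\geqslant\|g\|_P^2\}$$

is the $\|\cdot\|_P$-ball with diameter $[0,w]$. In particular it is convex and contains $0$. The operator $S$ is $P$-directed exactly when $Gy\in\Delta_P(y-z)$ for all $y$ and all $z\in Fix(S)$.

For the equilibrium problem we keep the setting of [16]. The operator $F:C\to H_1$ is $\alpha$-inverse strongly monotone, and $r\in(0,2\alpha)$. We assume that the resolvent

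$$T_rx=\Big\{z\in C:\Theta(z,y)+\psi(z,y)-\psi(z,z)+\tfrac1r\langle y-z,z-x\rangle\geqslant0,\ \forall y\in C\Big\}$$

is single-valued and firmly nonexpansive on $H_1$. Sufficient conditions, with $\Theta$ monotone and $\psi$ skew-symmetric, are in [16, Lemma 2.8]. Let $\Pi_C$ be the projection onto $C$. Then

$$U=T_r(I-rF)\Pi_C$$

is nonexpansive and $Fix(U)=EP(F)$. Nothing else about (1.1) will be used.

**Definition 2.3.** A point $y$ is an *$\varepsilon$-fixed point* if $\|Gy\|\leqslant\varepsilon$. A point $x$ is an *$\varepsilon$-solution* of (1.2) if $\|x-Ux\|\leqslant\varepsilon$ and $\|G(Ax)\|\leqslant\varepsilon$.

**Definition 2.4.** A *deterministic algorithm* evaluates $S$ at successive points, each an arbitrary function of the earlier answers. It has no other access to $S$ or $P$, but it may use $A$, $A^*$ and $U$ freely. It must evaluate $S$ at its output, or at $Ax$ if the output is a point $x$ for (1.2), and this evaluation is counted. A *randomized algorithm* is a measurable family of deterministic ones, indexed by a random seed.

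A *convex body* is a compact convex set with nonempty interior.

**Lemma 2.5.** ([9]) *A closed half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

For a convex body $K\subset\mathbb R^m$ and $b\in\mathbb R^m$, let $W(K,b)$ be the length of the interval $\{\langle\beta,b\rangle:\beta\in K\}$. Let $B^m(s)$ be the Euclidean ball of radius $s$ about $0$.

**Lemma 2.6.** *Let $K\subset B^m(s)$ be a convex body, $m\geqslant2$.*

*(i) If $b\neq0$ and $J$ is an interval, then*

$$\operatorname{vol}\{\beta\in K:\langle\beta,b\rangle\in J\}\leqslant\frac{m|J|}{W(K,b)}\operatorname{vol}K.$$

*(ii) Let $1\leqslant k<m$. Suppose that each of $b_1,\dots,b_k$ is at distance at least $\delta>0$ from the span of the preceding ones, and that $W(K,b_i)\leqslant W$ for all $i$. Then*

$$\operatorname{vol}K\leqslant\Big(\frac{mW}{\delta s}\Big)^k\operatorname{vol}B^m(s).$$

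*Proof.* (i) We may take $\|b\|=1$. Consider a section of $K$ orthogonal to $b$, of $(m-1)$-volume $\omega$. The cones joining it to a maximizer and a minimizer of $\langle\cdot,b\rangle$ on $K$ have total volume $\omega W(K,b)/m$. Hence $\omega\leqslant m\operatorname{vol}K/W(K,b)$. Integrate over $J$.

(ii) Let $V=\operatorname{span}\{b_1,\dots,b_k\}$. The Gram determinant of the $b_i$ is at least $\delta^{2k}$, so each section of $K$ parallel to $V$ has $k$-volume at most $(W/\delta)^k$. Therefore

$$\operatorname{vol}K\leqslant(W/\delta)^k\operatorname{vol}B^{m-k}(s).$$

The ball $B^m(s)$ contains the product of a cube of side $2s/m$ in $V$ and a ball of radius $s\sqrt{1-1/m}$ in $V^\perp$. Since $(1-1/m)^{m/2}\geqslant\frac12$, this gives $\operatorname{vol}B^m(s)\geqslant(s/m)^k\operatorname{vol}B^{m-k}(s)$. □

## 3. Main results

Throughout this section $S$ is $P$-quasi-pseudo-contractive for an unknown metric $P$, and $G$ is $L$-Lipschitzian with $L\geqslant1$.

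We begin with the fixed point problem in $\mathbb R^d$. Inequality (2.1) is linear in the pair $(P,Pz)$, so we search for this pair. Let $E$ be the space of pairs $(Q,w)$, where $Q$ is a symmetric $d\times d$ matrix and $w\in\mathbb R^d$. Its dimension is $D=d(d+3)/2$. We give it the norm $\max\{\|Q\|,\|w\|\}$, with the operator norm on $Q$.

**Algorithm 3.1.** Given $\varepsilon>0$, run the following stage for $M=2,4,16,\dots$, squaring $M$ each time. Put $\rho=1/(8M^3)$ and

$$K_1=\{(Q,w)\in E:\ I\preceq Q\preceq4MI,\ \|w\|\leqslant4M^2\}.$$

For $n=1,\dots,\lceil40D\ln M\rceil$, let $(Q_n,w_n)$ be the centroid of $K_n$ and compute

$$x_n=Q_n^{-1}w_n,\qquad g_n=Gx_n.$$

If $\|g_n\|\leqslant\varepsilon$, return $x_n$. Otherwise compute

$$y_n=x_n-\rho\,\frac{g_n}{\|g_n\|},\qquad h_n=Gy_n.$$

If $\|h_n\|\leqslant\varepsilon$, return $y_n$. Otherwise set

$$\ell_n(Q,w)=\langle h_n,Qy_n-w\rangle,\qquad K_{n+1}=\{p\in K_n:\ell_n(p)\geqslant\ell_n(Q_n,w_n)\}.$$

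Each $\ell_n$ is a nonzero linear functional, so each $K_n$ is a convex body and the algorithm is well defined. Fix $z\in Fix(S)$ with $\|z\|\leqslant R$, and put

$$M_*=\max\{2,\ \kappa(P),\ L,\ R,\ 1/\varepsilon\}.$$

Multiplying $P$ by a positive number does not affect (2.1). In the next two proofs we may therefore assume $2I\preceq P\preceq2\kappa(P)I$.

**Proposition 3.2.** *In a stage with $M\geqslant M_*$, every $K_n$ contains the ball of radius $1/(160M^5)$ about $p_*=(P,Pz)$.*

*Proof.* We have $2I\preceq P\preceq2MI$ and $\|Pz\|\leqslant2M^2$, so $K_1$ contains the unit ball about $p_*$. Suppose that step $n$ does not return. Then $\|g_n\|>1/M$, and so

$$\|h_n-g_n\|\leqslant L\rho\leqslant\frac{\|g_n\|}{8M}.$$

Since $I\preceq Q_n\preceq4MI$, it follows that $\langle h_n,Q_ng_n\rangle\geqslant\frac12\|g_n\|^2$. Hence

$$\ell_n(Q_n,w_n)=\langle h_n,Q_n(y_n-x_n)\rangle\leqslant-\frac{\rho\|g_n\|}{2}. \tag{3.1}$$

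By (2.1), $\ell_n(p_*)=\langle Gy_n,y_n-z\rangle_P\geqslant0$. Also $\|x_n\|\leqslant4M^2$, so the norm of $\ell_n$ is at most

$$\|h_n\|(1+\|y_n\|)\leqslant10M^2\|g_n\|.$$

For $\|p-p_*\|\leqslant1/(160M^5)$ we obtain

$$\ell_n(p)\geqslant-\frac{\|g_n\|}{16M^3}=-\frac{\rho\|g_n\|}{2}.$$

By (3.1), the cut does not remove $p$. □

**Theorem 3.3.** *Algorithm 3.1 returns an $\varepsilon$-fixed point after at most $164\,d(d+3)\ln M_*$ evaluations of $S$.*

*Proof.* Consider the first stage with $M\geqslant M_*$, and suppose that it makes $N$ cuts. The set $K_1$ lies in a ball of radius $4M^2$. Lemma 2.5 and Proposition 3.2 give

$$(1-1/e)^N(4M^2)^D\geqslant(160M^5)^{-D}.$$

Since $640M^7\leqslant M^{17}$, this implies $N<38D\ln M$. So the algorithm returns in this stage at the latest.

This stage has $M\leqslant M_*^2$, so the values of $\ln M$ over all stages sum to at most $4\ln M_*$. Each stage uses at most $82D\ln M$ evaluations. □

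**Remark 3.4.** (a) If $P$ is known, freeze $Q=P$ and search over $w$ only. The same proof, with $D=d$, gives $O(d\log M_*)$ evaluations.

(b) The centroids can be replaced by the centres of the ellipsoid method [8], with a cut separating the centre from $K_1$ whenever it lies outside $K_1$. For the Frobenius norm on $Q$, the set $K_1$ lies in a Euclidean ball of radius $8\sqrt d\,M^2$, and the Euclidean ball of radius $1/(160M^5)$ about $p_*$ survives all cuts. Stages of $O(D^2\log(dM))$ steps therefore suffice. The resulting algorithm uses $\operatorname{poly}(d)\log M_*$ evaluations and real arithmetic operations, square roots included.

(c) There is also a dimension-free bound, valid in any Hilbert space. Let $\kappa=\kappa(P)$ and $\eta=1/(2L\sqrt\kappa)$. Korpelevich's step [10], $y^+=y-\eta G(y-\eta Gy)$, uses no inner product. With $y'=y-\eta Gy$, (2.1) gives

$$\|y^+-z\|_P^2\leqslant\|y-z\|_P^2-\eta^2\|Gy\|_P^2+\eta^2\|Gy'-Gy\|_P^2\leqslant\|y-z\|_P^2-\tfrac34\eta^2\|Gy\|_P^2.$$

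So an $\varepsilon$-fixed point appears within $O(1+\kappa^2L^2R^2/\varepsilon^2)$ steps.

We next show that the factor $d^2$ in Theorem 3.3 is necessary. The answers below force an algorithm to learn a hidden matrix, to high precision, on a subspace of dimension about $d/4$.

**Proposition 3.5.** *Let $d\geqslant4$, $0<\theta\leqslant\frac12$ and $0<\gamma\leqslant1/(5d^2)$, and let*

$$N<\lceil d/2\rceil\,\lfloor d/4\rfloor\,\log_4\frac{\theta}{8d^3\gamma}. \tag{3.2}$$

*There is a rule that answers points $x_1,\dots,x_N\in\mathbb R^d$, presented one at a time, with unit vectors $v_1,\dots,v_N$, and has the following property. At the end there exist a metric $P$ and a point $z$ such that*

$$\|P-I\|\leqslant\theta,\qquad\|z\|\leqslant1,\qquad\langle v_n,x_n-z\rangle_P\geqslant\gamma\quad(1\leqslant n\leqslant N). \tag{3.3}$$

*Proof.* Put

$$p=\lceil d/2\rceil,\quad m=\lfloor d/2\rfloor,\quad k=\lfloor d/4\rfloor,\quad s=\frac{\theta}{2\sqrt d},\quad\delta=\frac1{4\sqrt d}.$$

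Write points as $x=(a,b)\in\mathbb R^p\times\mathbb R^m$. The rule maintains convex bodies $K_1,\dots,K_p\subset\mathbb R^m$, all initially $B^m(s)$. It also maintains vectors $b_1,\dots,b_i$ and orthonormal vectors $\nu_0,\dots,\nu_i$ in $\mathbb R^m$. Initially $i=0$ and $\nu_0$ is any unit vector. A point $(a,b)$ is answered as follows.

*Case 1.* For some $j$ and some sign $\sigma$, the set

$$\{\beta\in K_j:\sigma(a_j-\langle\beta,b\rangle)\geqslant\gamma\}$$

has at least a quarter of the volume of $K_j$. Replace $K_j$ by this set and answer $(\sigma e_j,0)$.

*Case 2.* Otherwise, for every $j$ the slab $|a_j-\langle\beta,b\rangle|<\gamma$ contains more than half of the volume of $K_j$. By Lemma 2.6(i), or trivially if $b=0$,

$$W(K_j,b)\leqslant4m\gamma,\qquad|a_j-\langle\beta,b\rangle|\leqslant5m\gamma\quad(\beta\in K_j,\ 1\leqslant j\leqslant p). \tag{3.4}$$

If $b$ is at distance at least $\delta$ from $\operatorname{span}\{b_1,\dots,b_i\}$, increase $i$ by one, set $b_i=b$, and choose a unit vector $\nu_i$ orthogonal to $b_1,\dots,b_i,\nu_0,\dots,\nu_{i-1}$. Whether or not $i$ was increased, answer $(0,-\nu_i)$. Note that

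$$|\langle\nu_i,b\rangle|\leqslant\delta. \tag{3.5}$$

We claim that $i$ never reaches $k$. Suppose that it does. The bodies only shrink, so at that moment $W(K_j,b_l)\leqslant4m\gamma$ for all $j\leqslant p$ and $l\leqslant k$. Each answer decreases the product of the volumes by a factor of at most $4$. Lemma 2.6(ii) then gives

$$4^{-N}\leqslant\prod_{j=1}^p\frac{\operatorname{vol}K_j}{\operatorname{vol}B^m(s)}\leqslant\Big(\frac{4m^2\gamma}{\delta s}\Big)^{pk}\leqslant\Big(\frac{8d^3\gamma}{\theta}\Big)^{pk},$$

contrary to (3.2). Thus $2i<m$ throughout, and $\nu_i$ can always be chosen.

At the end, pick $\beta_j$ in the final $K_j$ and let $B$ be the matrix with rows $\beta_j$. Then $\|B\|\leqslant s\sqrt p\leqslant\theta/2$. Define

$$\|(a,b)\|_P^2=\|a-Bb\|^2+\|b\|^2,\qquad b_*=2\delta(\nu_0+\dots+\nu_i),\qquad z=(Bb_*,b_*).$$

We have $\|P-I\|\leqslant\|B\|+\|B\|^2\leqslant\theta$. Also $\|b_*\|\leqslant\frac12$, so $\|z\|\leqslant1$.

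For a point $x=(a,b)$ answered in Case 1,

$$\langle(\sigma e_j,0),x-z\rangle_P=\sigma(a_j-\langle\beta_j,b\rangle)\geqslant\gamma.$$

For a point answered by $(0,-\nu_l)$ in Case 2, (3.4) and (3.5) give

$$\begin{aligned}\langle(0,-\nu_l),x-z\rangle_P&=\langle B\nu_l,a-Bb\rangle+\langle\nu_l,b_*-b\rangle\\&\geqslant-\tfrac54m\sqrt p\,\gamma+\delta\geqslant\frac\delta2\geqslant\gamma.\end{aligned}$$

The last two inequalities use $\gamma\leqslant1/(5d^2)$. □

**Theorem 3.6.** *Let $d\geqslant4$, $0<\theta\leqslant\frac12$ and $0<\varepsilon\leqslant10^{-12}\theta^4d^{-14}$. Consider any deterministic algorithm that makes at most*

$$N\leqslant\tfrac1{80}\,d^2\ln(1/\varepsilon)$$

*evaluations. There exist a metric $P$ on $\mathbb R^d$ with $\|P-I\|\leqslant\theta$ and a $P$-directed operator $S$ on which the algorithm finds no $\varepsilon$-fixed point. Moreover, $I-S$ is $1$-Lipschitzian and $Fix(S)=\{z\}$ with $\|z\|\leqslant1$.*

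*Proof.* Put $\gamma=100\sqrt{d\varepsilon}$. The hypothesis on $\varepsilon$ gives $\gamma\leqslant1/(5d^2)$ and $\theta/(8d^3\gamma)\geqslant\varepsilon^{-1/4}$. Since $\lceil d/2\rceil\lfloor d/4\rfloor\geqslant d^2/14$ and $56\ln4<80$, condition (3.2) holds. It remains to turn the answers of Proposition 3.5 into an operator.

*Construction.* Set $\rho=\gamma/18$, $\tau=\rho/\sqrt d$ and $c=\gamma/(324d)$. For a node $g\in\tau\mathbb Z^d$, let

$$\lambda_g(x)=\prod_{l=1}^d\big(1-|x_l-g_l|/\tau\big)_+.$$

These functions satisfy $\sum_g\lambda_g(x)=1$ and $\sum_g\lambda_g(x)g=x$. Call $g$ a *neighbour* of $x$ if $\lambda_g(x)>0$; then $\|g-x\|\leqslant\rho$. We attach a label $v_g\in\mathbb R^d$ to each node and define

$$V(x)=\sum_g\lambda_g(x)v_g,\qquad G=cV,\qquad S=I-G.$$

Labels are assigned in three ways and are never changed.

(a) At the start, each node with $\|g\|\geqslant8$ receives $v_g=g$.

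(b) When the algorithm queries $x_n$, we present $x_n$ to the rule of Proposition 3.5. Its answer $v_n$ becomes the label of every unlabelled neighbour of $x_n$. This determines $Sx_n$, which we return.

(c) At the end we take $P$ and $z$ from (3.3). Each remaining node receives $v_g=g-z$.

The final operator agrees with all the answers given.

*The operator is $P$-directed.* We use $\frac12I\preceq P\preceq\frac32I$. Let $g$ be a neighbour of an arbitrary point $x$. If $g$ has type (a), then

$$\langle v_g,x-z\rangle_P\geqslant\tfrac12\|g\|^2-\tfrac32(1+\rho)\|g\|\geqslant\tfrac14\|v_g\|^2\geqslant16. \tag{3.6}$$

If $g$ has type (b) and was labelled at $x_n$, then $\|x-x_n\|\leqslant2\rho$, and

$$\langle v_g,x-z\rangle_P\geqslant\gamma-3\rho\geqslant\gamma/2,\qquad\|v_g\|=1. \tag{3.7}$$

Suppose first that $x$ has a neighbour of type (a) or (b). Then $\|x-z\|\geqslant\gamma/3=6\rho$; for type (b) this follows from (3.7). Each neighbour of type (c) therefore satisfies

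$$\langle v_g,x-z\rangle_P\geqslant\tfrac12\|x-z\|^2-\tfrac32\rho\|x-z\|\geqslant\tfrac14\|x-z\|^2\geqslant\tfrac1{16}\|v_g\|^2.$$

So for every neighbour, $\langle v_g,x-z\rangle_P$ is positive and at least $\frac\gamma3\|v_g\|_P^2$. Since $c\leqslant\gamma/3$, we get $cv_g\in\Delta_P(x-z)$. By convexity $Gx\in\Delta_P(x-z)$, and by positivity $Gx\neq0$.

If instead all neighbours of $x$ have type (c), then $Gx=c(x-z)\in\Delta_P(x-z)$. The point $x=z$ falls under this second case. Hence $Fix(S)=\{z\}$ and $S$ is $P$-directed.

*The Lipschitz constant.* The labels of two adjacent nodes differ by $\tau$ in norm if both have type (a). Otherwise both labels have norm at most $9$. So each partial derivative of $V$ has norm at most $18/\tau$, and $V$ is Lipschitzian with constant $18\sqrt d/\tau=1/c$.

*The residuals.* All neighbours of a queried point $x_n$ have type (a) or (b). If $\|x_n\|>9$, they all have type (a), and $V(x_n)=x_n$. If $\|x_n\|\leqslant9$, then (3.6) and (3.7) give

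$$\gamma/2\leqslant\langle V(x_n),x_n-z\rangle_P\leqslant15\|V(x_n)\|.$$

In both cases $\|Gx_n\|\geqslant c\gamma/30=\gamma^2/(9720d)>\varepsilon$. □

For $\|P-I\|\leqslant\frac12$ we have $\kappa(P)\leqslant3$. So Theorems 3.3 and 3.6 match up to an absolute constant in the range of Theorem 3.6.

We now turn to problem (1.2). Let $\Omega$ be its solution set, assumed nonempty, and put $\Gamma=\max\{1,\|A\|\}$. The next algorithm is a sequential variant of the method of [16], with a backtracking search in place of the Lipschitz constant. It uses none of $P$, $L$, $\|A\|$, $\theta$ and $R$.

**Algorithm 3.7.** Choose $x_1\in H_1$ and $\varepsilon>0$, and put $\eta_0=1$. Suppose $x_n$ is given.

If $\|x_n-Ux_n\|>\varepsilon$, set $x_{n+1}=\frac12(x_n+Ux_n)$ and $\eta_n=\eta_{n-1}$.

Otherwise compute $g_n=G(Ax_n)$, and return $x_n$ if $\|g_n\|\leqslant\varepsilon$. If $\|g_n\|>\varepsilon$, let $\eta_n$ be the first of $\eta_{n-1},\eta_{n-1}/2,\dots$ for which

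$$h_n=G(Ax_n-\eta_ng_n)\quad\text{satisfies}\quad\|h_n-g_n\|\leqslant\tfrac12\|g_n\|. \tag{3.8}$$

Put $w_n=A^*h_n$ and

$$x_{n+1}=x_n-\tau_nw_n,\qquad\tau_n=\frac{\eta_n\|g_n\|\,\|h_n\|}{6\|w_n\|^2},$$

with $x_{n+1}=x_n$ if $w_n=0$.

**Theorem 3.8.** *Let $\|P-I\|\leqslant\theta\leqslant\frac12$, and let $\|x_1-z\|\leqslant R$ for some $z\in\Omega$.*

*(i) If $\varepsilon\geqslant24\theta L\Gamma R$, Algorithm 3.7 returns an $\varepsilon$-solution after at most $(24L\Gamma R/\varepsilon)^2$ updates. It uses at most $2(24L\Gamma R/\varepsilon)^2+1+\log_2(4L)$ evaluations of $S$.*

*(ii) Suppose that $\dim H_1=d<\infty$, that $\theta>0$, and that $\theta,L,\Gamma,R$ are given. For every $\varepsilon>0$, an $\varepsilon$-solution can be found with at most*

$$\Big(1+\frac{48\theta L\Gamma R}{\varepsilon}\Big)^d\Big(\frac2{\theta^2}+2+\log_2(4L)\Big)$$

*evaluations of $S$.*

*Proof.* (i) The test (3.8) holds whenever $\eta_n\leqslant1/(2L)$. Hence $\eta_n\geqslant1/(4L)$, and there are at most $\log_2(4L)$ halvings in total. We show by induction that each update satisfies

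$$\|x_{n+1}-z\|^2\leqslant\|x_n-z\|^2-\Big(\frac{\varepsilon}{24L\Gamma}\Big)^2. \tag{3.9}$$

In particular, we may assume $\|x_n-z\|\leqslant R$.

For an update of the first kind, nonexpansiveness of $U$ gives a decrease of at least $\frac14\|x_n-Ux_n\|^2$, which is enough.

For an update of the second kind, put $y=Ax_n-\eta_ng_n$. From (3.8), $h_n\neq0$ and

$$2\langle h_n,g_n\rangle\geqslant\|h_n\|^2+\tfrac34\|g_n\|^2\geqslant\sqrt3\,\|h_n\|\,\|g_n\|.$$

From (2.1) and $\|P-I\|\leqslant\theta$,

$$\langle h_n,y-Az\rangle\geqslant-\theta\|h_n\|\,\|y-Az\|\geqslant-\theta\|h_n\|\big(\Gamma R+\eta_n\|g_n\|\big).$$

We have $\frac{\sqrt3}2-\theta\geqslant\frac13$ and $\theta\Gamma R\leqslant\varepsilon/(24L)\leqslant\eta_n\|g_n\|/6$. Therefore

$$\langle w_n,x_n-z\rangle=\langle h_n,y-Az\rangle+\eta_n\langle h_n,g_n\rangle\geqslant\tfrac16\eta_n\|g_n\|\,\|h_n\|>0.$$

Thus $w_n\neq0$. Since $\|w_n\|\leqslant\Gamma\|h_n\|$,

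$$\|x_{n+1}-z\|^2\leqslant\|x_n-z\|^2-\tau_n^2\|w_n\|^2\leqslant\|x_n-z\|^2-\frac{\eta_n^2\|g_n\|^2}{36\Gamma^2}.$$

This proves (3.9), and the bounds follow.

(ii) Put $R'=\varepsilon/(24\theta L\Gamma)$. The ball of radius $R$ about $x_1$ can be covered by at most $(1+2R/R')^d$ balls of radius $R'$. Run Algorithm 3.7 from each centre for at most $\lfloor\theta^{-2}\rfloor+1$ iterations. One centre lies within $R'$ of $z$, and that run succeeds by (i). □

The last theorem shows that no algorithm avoids either the restriction in (i) or the exponential factor in (ii). The idea is to use one vector field along the range of $A$ that is compatible with every possible solution, each solution having its own metric.

**Theorem 3.9.** *Let $0<\theta\leqslant\frac12$, $L\geqslant1$, $R>0$ and $0<\varepsilon<\theta LR/400$. Let $\dim H_1=d\in\{2,3,\dots,\infty\}$, $C=H_1$ and $\Theta=\psi=0$, $F=0$. Let $A$ be an isometric embedding of $H_1$ onto a hyperplane of $H_2$. Consider any randomized algorithm that makes at most $N$ evaluations, where*

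$$N\leqslant\frac14\Big(\frac{\theta LR}{400\,\varepsilon}\Big)^{(d-1)/2}, \tag{3.10}$$

*and $N$ is any finite number if $d=\infty$.*

*Then there exist a metric $P$ on $H_2$ with $\|P-I\|\leqslant\theta$ and a $P$-quasi-pseudo-contractive operator $S$ on which the algorithm finds an $\varepsilon$-solution with probability at most $\frac12$. Moreover, $I-S$ is $L$-Lipschitzian and $\Omega=\{z\}$ with $\|z\|\leqslant R$. If $L=1$, then $S$ is $P$-directed.*

*Proof.* Replacing $G$ by $y\mapsto LR\,G(y/R)$ reduces the theorem to the case $L=R=1$. Write

$$H_1=\mathbb R\times X,\qquad H_2=\mathbb R\times\mathbb R\times X,\qquad A(s,u)=(s,0,u).$$

Put

$$\rho=5\sqrt{\varepsilon/\theta}<\tfrac14,\qquad\mu=\frac{\theta\rho^2}4,\qquad\tau=\frac{3^{-N}}{16}.$$

Choose a subspace $X_0\subset X$ of finite dimension $q\geqslant1$ with $N(4\rho)^q\leqslant\frac14$. If $d<\infty$, (3.10) allows $X_0=X$. If $d=\infty$, any large $q$ will do.

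*The instances.* Let $\sigma\in[0,\frac12]$, and let $\zeta\in X_0$ with $\|\zeta\|\leqslant\frac12$. Set $z=(\sigma,\zeta)$ and

$$\|(s,t,u)\|_P^2=s^2+t^2+\|u-\theta t\zeta\|^2.$$

Then $\|z\|\leqslant1$ and $\|P-I\|\leqslant\theta/2+\theta^2/4\leqslant\theta$.

Let $\Pi$ denote the projection onto the unit ball, in $X$ or in $H_2$. For $y=(s,t,u)$ define

$$v(u)=(0,1,\theta\Pi u),\qquad\varphi(t)=(\mu-|t|)_+,\qquad\chi(u)=\min\big\{1,(\|\Pi u-\zeta\|/\rho-1)_+\big\},$$

and

$$\begin{aligned}G_1y&=\varphi(t)\chi(u)v(u),\\G_2y&=\operatorname{sgn}(s-\sigma)\min\{|s-\sigma|,\tau\}\,(1,0,0),\\G_3y&=(\tau-|s-\sigma|)_+\,\Pi(y-Az).\end{aligned}$$

Let $G=\frac15(G_1+G_2+G_3)$ and $S=I-G$. The term $G_1$ keeps the residual large along the range of $A$. The small terms $G_2$ and $G_3$ remove all zeros other than $Az$.

Since $\|v\|\leqslant\frac98$, the map $G_1$ has Lipschitz constant at most $\frac98(1+\mu/\rho)+\mu\theta\leqslant2$. The maps $G_2$ and $G_3$ have Lipschitz constants at most $1$ and $2$. So $G$ is $1$-Lipschitzian.

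*The operator is $P$-directed.* Firm nonexpansiveness of $\Pi$, together with $\Pi\zeta=\zeta$, gives

$$\begin{aligned}\langle v(u),y-Az\rangle_P&=t+\theta\langle\Pi u-\zeta,u-\zeta\rangle-\theta^2t\langle\Pi u-\zeta,\zeta\rangle\\&\geqslant\theta\|\Pi u-\zeta\|^2-2|t|.\end{aligned} \tag{3.11}$$

Where $G_1y\neq0$ we have $|t|<\mu$ and $\|\Pi u-\zeta\|>\rho$, so the right side of (3.11) is at least $2\mu$. Furthermore $\varphi\chi\leqslant\mu$ and

$$\|v(u)\|_P^2=1+\theta^2\|\Pi u-\zeta\|^2\leqslant2.$$

Hence $G_1y\in\Delta_P(y-Az)$.

Next, $(1,0,0)$ is a $P$-unit vector and $\langle(1,0,0),y-Az\rangle_P=s-\sigma$, so $G_2y\in\Delta_P(y-Az)$. The vector $G_3y$ is a multiple of $y-Az$ with coefficient in $[0,1]$, so it lies in the same set. By Remark 2.2, $Gy\in\Delta_P(y-Az)$. In particular $G(Az)=0$.

If $y\neq Az$, then $\langle Gy,y-Az\rangle_P>0$. This comes from $G_2$ when $s\neq\sigma$ and from $G_3$ when $s=\sigma$. Therefore $Fix(S)=\{Az\}$, $S$ is $P$-directed, and $\Omega=\{z\}$.

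*The information revealed.* Choose $\sigma$ and $\zeta$ independently and uniformly in their ranges, and fix the seed of the algorithm. Call $y=(s,t,u)$ *silent* if

$$|s-\sigma|\geqslant\tau\quad\text{and}\quad\|\Pi u-\zeta\|\geqslant2\rho.$$

At a silent point, $Gy$ equals

$$G^\sigma y=\tfrac15\big(\varphi(t)v(u)+\tau\operatorname{sgn}(s-\sigma)(1,0,0)\big). \tag{3.12}$$

If $Ax$ is silent, the second coordinate of $G(Ax)$ is $\mu/5=\frac54\varepsilon$. So $x$ is not an $\varepsilon$-solution.

Consider the *reference run*, in which every query is answered using $G^\sigma$ in place of $G$. It does not depend on $\zeta$. It depends on $\sigma$ only through one sign per query, so at most $3^N$ distinct points are queried as $\sigma$ varies. The probability that some reference query has $|s-\sigma|<\tau$ is therefore at most

$$3^N\cdot4\tau=\tfrac14.$$

Given $\sigma$, a comparison of volumes in $X_0$ shows that some reference query has $\|\Pi u-\zeta\|<2\rho$ with probability at most

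$$N(4\rho)^q\leqslant\tfrac14.$$

With probability at least $\frac12$, all reference queries are thus silent. In that event (3.12) shows by induction that the actual run coincides with the reference run, and so it finds no $\varepsilon$-solution.

Averaging over the seed and applying Fubini's theorem, we obtain one pair $(\sigma,\zeta)$ on which the success probability is at most $\frac12$. □

**Remark 3.10.** Suppose that $EP(F)=H_1$, that $A$ is onto, and that $\dim H_2<\infty$. Then (1.2) reduces to Theorem 3.3 followed by one linear system. Theorem 3.9 shows that a range of codimension one already changes this polynomial cost into an exponential one.

Three questions remain open. The exponents in Theorems 3.8(ii) and 3.9 are $d$ and $(d-1)/2$, and we do not determine the exact one. Theorem 3.6 is proved for deterministic algorithms only. Finally, our hard operators are directed but are not claimed to be nonexpansive, so the lower bounds do not settle the complexity for operators that are nonexpansive or pseudo-contractive in an unknown inner product.
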